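# Strong Convergence from Outdated Evaluations in Common and Hierarchical Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations that average countably many nonexpansive mappings with a common fixed point in a Hilbert space, using stored evaluations that may be arbitrarily old but are eventually replaced. We give a scalar condition on the weights and the schedule of evaluations that is necessary and sufficient for strong convergence for all such families. Under this condition the limit is the common fixed point nearest to the starting point, and a viscosity version solves the variational inequalities of Gu, Wang, and Cho. If the mappings are reevaluated in independent, identically distributed finite blocks, the mapping of weight $w_i$ being chosen with probability $p_i>0$, the condition holds almost surely if and only if $\sum_i w_i/p_i=\infty$. Thus, for an infinite family, drawing one mapping per step according to the weights gives strong convergence without any step size or regularization sequence. For a finite family the condition never holds. In that case we prove weak convergence for averaged mappings, with no bound on the delays, when each mapping has at most one evaluation in progress at a time.

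## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\lambda$-contraction* if it is $\lambda$-Lipschitz with $\lambda\in[0,1)$. We write $F(T)$ for the fixed point set of $T$. Given nonexpansive mappings $T:C\to C$ and $S:C\to H$, the *hierarchical fixed point problem* asks for $x^*\in F(T)$ with

$$\langle (I-S)x^*,x-x^*\rangle\ge0,\quad\forall x\in F(T).\tag{1.1}$$

Even when $S=I$, iterating $(I+T)/2$ need not give strong convergence, as Genel and Lindenstrauss [2] showed. The usual remedy is the scheme

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n,\tag{1.2}$$

where $f$ is a contraction, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$. It was studied by Halpern [3] and Wittmann [4] for constant $f$, and by Moudafi [5] and Xu [6] in general. Yao, Cho, and Liou [7] considered a two-step version directed at (1.1). Gu, Wang, and Cho [1] extended that version to nonexpansive mappings $T_1,T_2,\dots$ with $F=\bigcap_iF(T_i)\ne\emptyset$:

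$$\begin{aligned}y_n&=P_C[\beta_nSx_n+(1-\beta_n)x_n],\\ x_{n+1}&=P_C\Big[\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)T_iy_n\Big].\end{aligned}\tag{1.3}$$

Here $\alpha_0=1$ and $\alpha_n$ decreases strictly to $0$. Assuming $\sum_n\alpha_n=\infty$, $\beta_n/\alpha_n\to\tau\in[0,\infty)$, and some further conditions, they obtained strong convergence to the solution $x^*\in F$ of

$$\langle (I-f)x^*+\tau(I-S)x^*,x-x^*\rangle\ge0,\quad\forall x\in F.\tag{1.4}$$

More recent strongly convergent schemes for countable families, also driven by a prescribed regularization sequence, can be found in [8, 9].

Step $n$ of (1.3) needs $n$ evaluations. However, the weight $w_i=\alpha_{i-1}-\alpha_i$ never changes once $T_i$ has entered the sum, which suggests storing the value of $T_i$ and reusing it. Let $J$ be a finite or countable index set, and fix weights $w_i>0$ with $\sum_{i\in J}w_i=1$. Given $u\in C$ and finite blocks $B_n\subset J$, consider

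$$t_{i,1}=u,\qquad x_n=\sum_{i\in J}w_it_{i,n},\qquad t_{i,n+1}=\begin{cases}T_ix_n,&i\in B_n,\\ t_{i,n},&i\notin B_n.\end{cases}\tag{1.5}$$

For finite $J$, iterations of this type include the Finito and MISO methods [10, 11]. Combettes and Glaudin [12] proved weak convergence for averaged mappings when every index occurs in every window of some fixed length. Mishchenko, Iutzeler, and Malick [13] allowed unbounded delays for proximal gradient mappings in Euclidean space. Related asynchronous methods in Hilbert space converge weakly under bounded delays [14], or with step sizes adapted to the delays [15].

Our starting point is that (1.3), with $S=I$ and $f\equiv u=x_1$, is exactly (1.5) with $B_n=\{1,\dots,n\}$. Its regularization term consists of the entries that have not yet been overwritten. So outdated information can be the cause of strong convergence. In this paper we determine exactly when this happens.

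We allow general delays, in the spirit of total asynchronism [16]. A *schedule* is a family of integers $\ell_i(n)\in\{0,\dots,n-1\}$, for $i\in J$ and $n\ge1$. The value of $T_i$ used to form $x_n$ comes from step $\ell_i(n)$, and $\ell_i(n)=0$ means that no value is available yet. We always require the following.

- **(S1)** For each $i$ there is an integer $n_i$ such that $\ell_i(n)=0$ if and only if $n<n_i$.
- **(S2)** For each $m\ge1$, only finitely many $n$ satisfy $\ell_i(n)=m$ for some $i$.

Let $\gamma_n=\sum_{i:\ell_i(n)=0}w_i$ be the weight of the missing values. Our scheme starts from $x_1\in C$ and reads

$$\begin{aligned}y_n&=P_C[\beta_nSx_n+(1-\beta_n)x_n],&&n\ge1,\\ x_n&=P_C\Big[\gamma_nf(x_{n-1})+\sum_{i:\ell_i(n)\ge1}w_iT_iy_{\ell_i(n)}\Big],&&n\ge2.\end{aligned}\tag{1.6}$$

Its basic case is

$$x_n=\gamma_nu+\sum_{i:\ell_i(n)\ge1}w_iT_ix_{\ell_i(n)},\quad n\ge1.\tag{1.7}$$

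If every index belongs to infinitely many of the finite blocks $B_n$, then $\ell_i(n)=\max\{m<n:i\in B_m\}$, with $\max\emptyset=0$, defines a *block schedule*. For such a schedule, (1.7) is (1.5).

Consider the random walk that jumps from $n$ to $\ell_i(n)$ with probability $w_i$ and stops at $0$. Let $h(n,m)$ be the probability that the walk started at $n$ visits $m$. We call the schedule *forgetful*, for the given weights, if

$$\lim_{n\to\infty}h(n,m)=0,\quad\forall m\ge1.\tag{1.8}$$

We first prove that (1.7) converges strongly for all nonexpansive families with a common fixed point if and only if the schedule is forgetful. In that case the limit is $P_Fu$, and (1.6) converges strongly to the solution of (1.4) whenever $\beta_n/\gamma_n\to\tau<\infty$. This contains both theorems of [1], with fewer conditions on the parameters.

Next we consider independent, identically distributed finite blocks with $p_i=\mathbb P(i\in B_1)>0$. We show that (1.8) holds almost surely if and only if $\sum_iw_i/p_i=\infty$. This is automatic when $J$ is infinite and $p_i=w_i$.

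Finally, for finitely many averaged mappings, we remove the window condition of [12] in the case of fixed mappings and exact evaluations. Delays are allowed as long as each mapping has at most one evaluation in progress. For projections onto finitely many closed convex sets symmetric about the origin, we show that (1.5) converges strongly for every block schedule. By contrast, unrestricted products of three orthogonal projections can diverge in norm [17].

Several ideas come from earlier work. Our use of almost invariant means goes back to Baillon [18] and, for Halpern's iteration, to Shioji and Takahashi [19]. The effect of long memory on nonlinear evolutions has been studied for Volterra equations of convolution type [20]. Our counterexample follows a slowly turning curve, as do those in [2, 21]; for the Gaussian curve, compare Bauschke and Tung [22].

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The metric projection satisfies

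$$\|P_Cv-z\|^2\le\langle v-z,P_Cv-z\rangle,\quad\forall v\in H,\ z\in C.\tag{2.1}$$

For a bounded family $\{t_i\}$ with mean $v=\sum_iw_it_i$,

$$\|v-z\|^2=\sum_iw_i\|t_i-z\|^2-\sum_iw_i\|t_i-v\|^2.\tag{2.2}$$

A mapping $T$ is *averaged* if $T=(1-a)I+aR$ with $a\in(0,1)$ and $R$ nonexpansive. It is *firmly nonexpansive* if one can take $a=1/2$. For an averaged $T$ there is $\kappa>0$ such that

$$\|Tx-z\|^2\le\|x-z\|^2-\kappa\|x-Tx\|^2,\quad\forall z\in F(T).\tag{2.3}$$

**Lemma 2.1** (see [23]).

1. *If $T:C\to H$ is nonexpansive, $x_n\rightharpoonup x$ in $C$, and $x_n-Tx_n\to0$, then $Tx=x$.*
2. *Let $\emptyset\ne Z\subset H$. If $\|x_n-z\|$ converges for each $z\in Z$ and all weak sequential cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

**Lemma 2.2** (see [24]). *If the nonexpansive mappings $T_i:C\to C$ have a common fixed point, then $\sum_iw_iT_i$ is a well-defined nonexpansive self-mapping of $C$ with fixed point set $\bigcap_iF(T_i)$.*

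By (S1) and (S2), $\gamma_1=1$, the sequence $\gamma_n$ is nonincreasing with limit $0$, and $\ell_i(n)\to\infty$ for each $i$. For $n,m\ge1$, put

$$q(n,m)=\sum_{i:\ell_i(n)=m}w_i,\qquad \nu_n(m)=h(n,m)\gamma_m.$$

The matrix $q$ is strictly lower triangular, with row sums $1-\gamma_n$. The walk visits each positive state at most once, so $h=\sum_{r\ge0}q^r$. Consequently,

$$h(n,m)=\delta_{nm}+\sum_kq(n,k)h(k,m)=\delta_{nm}+\sum_kh(n,k)q(k,m).\tag{2.4}$$

**Lemma 2.3.** *The following statements hold for every schedule.*

1. *Each $\nu_n$ is a probability vector, and $\sum_m\nu_n(m)q(m,k)\le\nu_n(k)$ for all $k$.*
2. *If $s_n\le\sum_mq(n,m)s_m+b_n$ for all $n\ge1$, then $s_n\le\sum_mh(n,m)b_m$.*
3. *If the schedule is forgetful, $\{a_m\}$ is bounded, and $\sum_m|c_m|<\infty$, then*
$$\limsup_n\sum_m\nu_n(m)a_m\le\limsup_ma_m,\qquad\lim_n\sum_mh(n,m)|c_m|=0.$$
*Moreover, $\sum_n\gamma_n=\infty$, so every $\gamma_n$ is positive and $J$ is infinite.*

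*Proof.* The number $\nu_n(m)$ is the probability that $m$ is the last positive state of the walk started at $n$. Hence these numbers sum to $1$. If $q(m,k)>0$, then $m>k$ and $\gamma_m\le\gamma_k$. Thus (2.4) gives

$$\sum_mh(n,m)\gamma_mq(m,k)\le\gamma_k\sum_mh(n,m)q(m,k)\le\nu_n(k).$$

Statement (2) follows from (2.4) by induction on $n$.

In (3), the first assertion holds because $\nu_n(m)\to0$ for each $m$. The second follows by dominated convergence, since $0\le h\le1$. If $\{\gamma_m\}$ were summable, the choice $c_m=\gamma_m$ would contradict (1). ∎

## 3. Main Results

We begin with the sufficiency of (1.8).

**Theorem 3.1.** *Suppose that $f:C\to H$ is a $\lambda$-contraction, that $S:C\to H$ and $T_i:C\to C$ $(i\in J)$ are nonexpansive, and that $F=\bigcap_iF(T_i)\ne\emptyset$. Assume that*

(a) *the schedule is forgetful;*

(b) *$\beta_n\in[0,1]$ and $\beta_n=\tau_n\gamma_n+c_n$, where $\tau_n\to\tau\in[0,\infty)$ and $\sum_n|c_n|<\infty$.*

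*Then the sequence $\{x_n\}$ defined by (1.6) converges strongly to the unique solution of (1.4). The same is true if $\{x_n\}\subset C$ satisfies the second line of (1.6) only for all large $n$.*

*Proof.* The solutions of (1.4) are the fixed points of the contraction $P_F\circ\frac{f+\tau S}{1+\tau}$, so there is exactly one. Call it $z$. Put $x_0=x_1$ and $r_n=\|x_n-z\|$.

The letter $L$ denotes constants independent of $n$. Since all $\gamma_n$ are positive, an estimate with a term $L\gamma_n$ that holds for large $n$ holds for all $n\ge1$ after $L$ is increased.

*Step 1. The sequence is bounded.* By nonexpansiveness,

$$\|y_n-z\|\le r_n+L\beta_n,\qquad r_n\le\gamma_n(\lambda r_{n-1}+L)+\sum_mq(n,m)\|y_m-z\|.$$

Apply Lemma 2.3(2) with $s_n=r_n+L\beta_n$ and $b_n=\gamma_n(\lambda r_{n-1}+L)+L\beta_n$. Using (b) and Lemma 2.3(1), we obtain

$$r_n\le\lambda\max_{m\le n}r_m+L\Big(1+\sup_m|\tau_m|+\sum_m|c_m|\Big).$$

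As $\lambda<1$, the sequence $\{r_n\}$ is bounded. Since $\beta_n\to0$, we also have

$$\|y_n-x_n\|\le\beta_n\|Sx_n-x_n\|\to0.\tag{3.1}$$

*Step 2. Every weak sequential cluster point of the means $\bar x_n=\sum_m\nu_n(m)x_m$ lies in $F$.* Let $v\in C$ be such a point, and let $T=\sum_iw_iT_i$. Since $Tv=P_CTv$, the convexity of the squared norm yields

$$\|x_m-Tv\|^2\le L\gamma_m+\sum_kq(m,k)\|y_k-v\|^2.$$

Multiply by $\nu_n(m)$ and sum over $m$. By Lemma 2.3(1),

$$\sum_m\nu_n(m)\|x_m-Tv\|^2\le\sum_m\nu_n(m)\big(L\gamma_m+\|y_m-v\|^2\big).$$

The function $\psi(x)=\|x-Tv\|^2-\|x-v\|^2$ is continuous and affine. Hence the last inequality, (3.1), and Lemma 2.3(3) give

$$\limsup_n\psi(\bar x_n)=\limsup_n\sum_m\nu_n(m)\psi(x_m)\le0.$$

It follows that $\|v-Tv\|^2=\psi(v)\le0$, and $v\in F$ by Lemma 2.2. Put $b=f(z)-z+\tau(Sz-z)$. From (1.4) we conclude that

$$\limsup_n\langle b,\bar x_n-z\rangle\le0.\tag{3.2}$$

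*Step 3. The sequence converges to $z$.* For large $n$, (2.1) gives

$$2r_n^2\le2\gamma_n\langle f(x_{n-1})-z,x_n-z\rangle+\sum_mq(n,m)\big(\|y_m-z\|^2+r_n^2\big).$$

We also have $2\langle f(x_{n-1})-f(z),x_n-z\rangle\le\lambda^2r_{n-1}^2+r_n^2$. Therefore

$$r_n^2\le\sum_mq(n,m)\|y_m-z\|^2+\gamma_n\big(\lambda^2r_{n-1}^2+2\langle f(z)-z,x_n-z\rangle\big).\tag{3.3}$$

Similarly, (2.1) gives $\|y_n-z\|^2\le r_n\|y_n-z\|+\beta_n\langle Sz-z,y_n-z\rangle$, and hence

$$\|y_n-z\|^2\le r_n^2+2\beta_n\langle Sz-z,y_n-z\rangle.\tag{3.4}$$

Now let $s_n=\|y_n-z\|^2$. By (b), (3.1), (3.3), and (3.4), there is a sequence $\varepsilon_n\to0$ such that

$$s_n\le\sum_mq(n,m)s_m+\gamma_n\big(\lambda^2r_{n-1}^2+2\langle b,x_n-z\rangle+\varepsilon_n\big)+L|c_n|.$$

After increasing finitely many $\varepsilon_n$, this holds for all $n\ge1$. Lemma 2.3(2) then gives

$$s_n\le\sum_m\nu_n(m)\big(\lambda^2r_{m-1}^2+\varepsilon_m\big)+2\langle b,\bar x_n-z\rangle+L\sum_mh(n,m)|c_m|.$$

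Let $r=\limsup_nr_n$. Taking upper limits and using (3.1), (3.2), and Lemma 2.3(3), we get $r^2\le\lambda^2r^2$. Thus $r=0$. ∎

Taking $S=I$ and $f\equiv u$ shows that (1.7) converges strongly to $P_Fu$ for every forgetful schedule. For the scheme (1.3) we obtain the following.

**Corollary 3.2.** *Let $f$, $S$, and $\{T_i\}_{i\ge1}$ be as in Theorem 3.1. Suppose that $1=\alpha_0>\alpha_1>\cdots$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\beta_n\in[0,1]$, and $\beta_n/\alpha_n\to\tau\in[0,\infty)$. Then (1.3) converges strongly to the solution of (1.4).*

*Proof.* Take $w_i=\alpha_{i-1}-\alpha_i$ and $B_n=\{1,\dots,n\}$. Then $\gamma_n=\alpha_{n-1}$ and $h(n,m)=\prod_{k=m}^{n-1}(1-\alpha_k)\to0$. Condition (b) holds with $\tau_n=\beta_n/\alpha_n$ and $c_n=\tau_n(\alpha_n-\alpha_{n-1})$. ∎

In particular, conditions (c)–(e) of [1, Theorem 3.5] and its assumption $S(C)\subset C$ can be omitted.

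**Remark 3.3.** There is a simple sufficient test for (1.8). Suppose that $N_1<N_2<\cdots$ and that, whenever $n\ge N_{k+1}$, each $\ell_i(n)$ is either $0$ or at least $N_k$. Fix $m$ and put $A_k=\sup_{n\ge N_k}h(n,m)$. For $N_k>m$, (2.4) gives

$$A_{k+1}=\max_{N_{k+1}\le n<N_{k+2}}h(n,m)\le(1-\gamma_{N_{k+2}})A_k.$$

So the schedule is forgetful if $\sum_k\gamma_{N_k}=\infty$. With the weights of Corollary 3.2, this covers one evaluation per step in the order $1;\,1,2;\,1,2,3;\dots$.

Next we show that (1.8) is necessary, even when all the mappings coincide.

**Theorem 3.4.** *Suppose that the schedule is not forgetful, and consider (1.7) with $T_i=T$ for all $i$.*

1. *There are a firmly nonexpansive $T:\ell^2\to\ell^2$ with $F(T)\ne\emptyset$ and a point $u$ such that $\{x_n\}$ does not converge strongly.*
2. *There are a firmly nonexpansive $T:\mathbb R^2\to\mathbb R^2$ with $F(T)\ne\emptyset$ and a point $u$ such that $\{x_n\}$ does not converge to $P_{F(T)}u$.*

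*Proof. Step 1. A family of probability measures.* Since (1.8) fails, a diagonal argument gives $n_k\to\infty$ such that $h(n_k,m)\to g(m)$ for all $m$, with $g\not\equiv0$. By (S2), each column of $q$ has finite support. Hence (2.4) and Fatou's lemma give

$$g(m)=\sum_kg(k)q(k,m),\qquad\sum_kg(k)\gamma_k<\infty.\tag{3.5}$$

Let $\|u\|=1$, and let $U$ be nonexpansive with $U0=0$. The sequence $x_n=\gamma_nu+\sum_mq(n,m)Ux_m$ stays in the unit ball. For $N\ge0$, define the finitely supported measure

$$\mu_N^U=\Big(\sum_{k>N}g(k)\gamma_k\Big)\delta_u+\sum_{m=1}^N\pi_N(m)\delta_{Ux_m},\qquad\pi_N(m)=\sum_{k>N}g(k)q(k,m).$$

By (3.5), $\pi_N(N)=g(N)$, and therefore

$$\mu_N^U-\mu_{N-1}^U=g(N)\Big(\delta_{Ux_N}-\gamma_N\delta_u-\sum_mq(N,m)\delta_{Ux_m}\Big).\tag{3.6}$$

Thus all these measures have the same mass, which is positive because $g\not\equiv0$. Rescale $g$ so that the mass is $1$. Then $\mu_0^U=\delta_u$. The coefficients do not depend on $U$, and they satisfy

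$$\sum_{k>N}g(k)\gamma_k\to0,\qquad 0\le\pi_N(m)\le g(m),\qquad\lim_N\pi_N(m)=0.\tag{3.7}$$

For $z\in F(U)$, (3.6) and convexity give

$$\int\|y-z\|^2d\mu_{N-1}^U-\int\|y-z\|^2d\mu_N^U\ge g(N)\big(\|x_N-z\|^2-\|Ux_N-z\|^2\big)\ge0.\tag{3.8}$$

*Step 2. A slowly turning sequence.* We use unit vectors $\xi_0,\xi_1,\dots$ whose increments $\Delta_j=\xi_{j+1}-\xi_j$ satisfy

$$\sum_j\|\Delta_j\|^2\le\frac1{100},\qquad\langle\Delta_j,\xi_l\rangle\ge0\quad(l>j).\tag{3.9}$$

For (1), identify $\ell^2$ with $L^2(\mathbb R)$. Let $\xi_j$ be the normalization of $s\mapsto e^{-2(s-a_j)^2}$, where $a_0=0$ and $a_{j+1}-a_j=1/(j+201)$. Then $\langle\xi_j,\xi_l\rangle=e^{-(a_j-a_l)^2}$, which gives (3.9). Moreover, $\xi_j\rightharpoonup0$.

For (2), let $\xi_j=(\cos a_j,\sin a_j)$ with $a_j=\frac\pi2\min\{j/250,1\}$. Again (3.9) holds.

In both cases put $u=\xi_0$ and

$$K_j=\overline{\operatorname{conv}}\big(\{0\}\cup\{\xi_l:l\ge j\}\big).$$

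These sets decrease. Since $\langle\Delta_j,\xi_j\rangle\le0$, (3.9) implies that $\langle\Delta_j,y-\xi_j\rangle\ge0$ on $K_j$. Hence, for every $y$,

$$\|y-\xi_{j+1}\|^2\le\|y-\xi_j\|^2+2\|\Delta_j\|\,d(y,K_j)+\|\Delta_j\|^2.\tag{3.10}$$

*Step 3. Construction of the mapping.* Fix $\varepsilon_j>0$ with $\sum_{j\ge0}\varepsilon_j\le1/300$. We construct

$$T=I-\sum_{l\ge1}\theta_l(I-P_{K_l}),\qquad\theta_l>0,\quad\sum_l\theta_l\le1,$$

and integers $0=N_0<N_1<\cdots$ such that, for $j\ge1$,

$$\begin{aligned}\int d(y,K_j)\,d\mu_{N_j}^T&<\varepsilon_j,\\ \int\|y-\xi_j\|^2d\mu_{N_j}^T&<\int\|y-\xi_j\|^2d\mu_{N_{j-1}}^T+\varepsilon_j.\end{aligned}\tag{3.11}$$

Such a $T$ is a convex combination of firmly nonexpansive mappings, so it is firmly nonexpansive. By Lemma 2.2, $F(T)=\bigcap_lK_l\ni0$.

Set $\theta_1=1/2$. Suppose that $\theta_1,\dots,\theta_j$ and $N_{j-1}$ have been chosen, and let $U=I-\sum_{l\le j}\theta_l(I-P_{K_l})$. This mapping is nonexpansive and fixes $K_j$ pointwise. By convexity,

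$$\|x\|^2-\|Ux\|^2\ge\theta_jd(x,K_j)^2\ge\theta_jd(Ux,K_j)^2.$$

Thus (3.8) with $z=0$ shows that the iterates associated with $U$ satisfy $\sum_mg(m)d(Ux_m,K_j)^2<\infty$. By (3.7) and dominated convergence,

$$\int d(y,K_j)^2d\mu_N^U\to0.$$

Choose $N_j>N_{j-1}$ so that the first inequality in (3.11) holds for $U$. The second holds for $U$ by (3.8) with $z=\xi_j$.

If $\sum_{l>j}\theta_l\le\eta$, then $\|Tx-Ux\|\le\eta$ on the unit ball. By induction on $m$, the atoms with index $m$ of the corresponding measures are at most $m\eta$ apart. Hence there is $\eta_j>0$ such that (3.11) holds for $T$ whenever $\sum_{l>j}\theta_l\le\eta_j$. Put $\theta_{j+1}=\frac12\min\{\theta_j,\eta_j\}$ and continue. The resulting sequence meets all these requirements.

*Step 4. Conclusion.* Let $D_j=\int\|y-\xi_j\|^2d\mu_{N_j}^T$. We have $D_0=0$ and $d(u,K_0)=0$. By (3.10) and (3.11),

$$D_{j+1}\le D_j+2\varepsilon_j+\|\Delta_j\|^2+\varepsilon_{j+1},$$

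so $D_j\le1/50$ for all $j$. Thus $\mu_{N_j}^T$ gives mass more than $1/2$ to the closed ball of radius $1/4$ about $\xi_j$. By (3.7), there are $m_j\to\infty$ such that the iterates associated with $T$ satisfy

$$\|Tx_{m_j}-\xi_j\|\le1/4\quad\text{for all large }j.\tag{3.12}$$

In case (1), if $x_n\to x$, then $\limsup_j\|Tx-\xi_j\|\le1/4$. This is impossible because $\xi_j\rightharpoonup0$ and $\|\xi_j\|=1$.

In case (2), $u=(1,0)$ and $F(T)=\{0\}\times[0,1]$, so $P_{F(T)}u=0$. Since $\xi_j=(0,1)$ for large $j$, (3.12) excludes $x_n\to0$. ∎

Theorems 3.1 and 3.4 combine into the exact criterion.

**Corollary 3.5.** *For given weights and a given schedule, the following are equivalent.*

1. *The schedule is forgetful.*
2. *In every Hilbert space, (1.7) converges strongly for every starting point and every nonexpansive family with $F\ne\emptyset$.*
3. *In every Hilbert space, (1.7) converges strongly to $P_Fu$ for all such data.*
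4. *In the Euclidean plane, (1.7) converges to $P_Fu$ for all such data.*

For random schedules the criterion becomes a series test.

**Theorem 3.6.** *Let $B_1,B_2,\dots$ be independent, identically distributed finite random subsets of $J$, with $p_i=\mathbb P(i\in B_1)>0$ for all $i$.*

1. *If $\sum_iw_i/p_i=\infty$, then the block schedule is almost surely forgetful. Hence, on a single event of probability one, Theorem 3.1 applies to all admissible data.*
2. *If $\sum_iw_i/p_i<\infty$, then the block schedule is almost surely not forgetful. For each family of averaged mappings $T_i:C\to C$ with $F\ne\emptyset$ and each $u\in C$, the sequence (1.5) still converges weakly to a point of $F$ almost surely.*

*Proof.* Almost surely every index occurs infinitely often, so the blocks define a schedule. Put $\rho_i=w_i/p_i$ and $\mathcal F_n=\sigma(B_1,\dots,B_{n-1})$.

(1) Fix $m$ and condition on $B_1,\dots,B_m$. For $n>m$, let

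$$h_n=h(n,m),\qquad a_{i,n}=h(\ell_i(n),m),$$

where $h(0,m)=0$. These quantities lie in $[0,1]$ and are $\mathcal F_n$-measurable. By (2.4), $h_n=\sum_iw_ia_{i,n}$. Moreover, $a_{i,m+1}$ is the indicator of $i\in B_m$, and $a_{i,n+1}$ equals $h_n$ if $i\in B_n$ and $a_{i,n}$ otherwise.

The sum $W_n=\sum_i\rho_ia_{i,n}$ has finitely many nonzero terms, and

$$\mathbb E[W_{n+1}\mid\mathcal F_n]=W_n+\sum_iw_i(h_n-a_{i,n})=W_n.$$

So $\{W_n\}_{n>m}$ is a nonnegative martingale, and $\sup_nW_n<\infty$ almost surely.

Let $V_n=\sum_iw_i(a_{i,n}-h_n)^2\le1$. By (2.2),

$$V_{n+1}\le\sum_iw_i(a_{i,n+1}-h_n)^2=V_n-\sum_{i\in B_n}w_i(a_{i,n}-h_n)^2.$$

Taking expectations and summing gives

$$\mathbb E\sum_{n>m}\sum_ip_iw_i(a_{i,n}-h_n)^2\le1.$$

Hence, almost surely, $a_{i,n}-h_n\to0$ for every $i$. For every finite $A\subset J$ it follows that

$$\Big(\sum_{i\in A}\rho_i\Big)\limsup_nh_n\le\sup_nW_n<\infty.$$

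Since $\sum_i\rho_i=\infty$, we get $h_n\to0$. This holds almost surely for each of the countably many $m$, which proves (1).

(2) We have

$$\mathbb E\sum_n\gamma_n=\sum_iw_i\sum_{n\ge1}(1-p_i)^{n-1}=\sum_i\rho_i<\infty.$$

By Lemma 2.3(3), the schedule is almost surely not forgetful.

For weak convergence we use the stochastic Fejér argument of [25]. Fix $z\in F$. By induction, $\|t_{i,n}-z\|\le\|u-z\|$. Put $Y_n=\sum_i\rho_i\|t_{i,n}-z\|^2$. By (2.2) and (2.3), there are $\kappa_i>0$ with

$$\mathbb E[Y_{n+1}\mid\mathcal F_n]\le Y_n-\sum_iw_i\big(\|t_{i,n}-x_n\|^2+\kappa_i\|x_n-T_ix_n\|^2\big).$$

Almost surely, therefore, $Y_n$ converges, and $t_{i,n}-x_n\to0$ and $x_n-T_ix_n\to0$ for all $i$. Dominated convergence gives $Y_n-(\sum_i\rho_i)\|x_n-z\|^2\to0$. Thus $\|x_n-z\|$ converges almost surely.

There are only countably many finite sequences of blocks. So all possible iterates, together with one point of $F$, lie in a fixed separable closed subspace $H_0$. Using a countable dense subset of $F\cap H_0$, we see that almost surely $\|x_n-z\|$ converges for all $z\in F\cap H_0$. Both parts of Lemma 2.1 now give weak convergence. ∎

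**Corollary 3.7.** *Let $J$ be infinite, and let $T_i:C\to C$ be nonexpansive with $F\ne\emptyset$. In (1.5), draw one index per step, independently, with probabilities $p_i>0$. Then $x_n\to P_Fu$ almost surely in each of the following cases:*

1. *$p_i=w_i$ for all $i$;*
2. *$\sum_i\sqrt{w_i}=\infty$, whatever the probabilities $p_i$.*

*If $\sum_i\sqrt{w_i}<\infty$, some choice of probabilities gives a schedule that is almost surely not forgetful.*

*Proof.* In case (1), every term of $\sum_iw_i/p_i$ equals $1$. In case (2), use the Cauchy–Schwarz inequality $(\sum_i\sqrt{w_i})^2\le\sum_iw_i/p_i$. For the last assertion, take $p_i$ proportional to $\sqrt{w_i}$. ∎

A finite family can be brought within this theory by adding infinitely many copies of the identity. It then need not have a common fixed point.

**Corollary 3.8.** *Let $T_i:H\to H$ be nonexpansive, with $T_i=I$ for all but finitely many $i$, and suppose that $Z=F(\sum_iw_iT_i)\ne\emptyset$. For every forgetful schedule, (1.7) converges strongly to $P_Zu$.*

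*Proof.* Take $z\in Z$ and put $d_i=T_iz-z$. Only finitely many $d_i$ are nonzero, and $\sum_iw_id_i=0$. The mappings $T_i-d_i$ all fix $z$ and have the same weighted average as the $T_i$. By Lemma 2.2, their common fixed point set is $Z$. Replacing $T_i$ by $T_i-d_i$ leaves (1.7) unchanged for large $n$, so Theorem 3.1 applies. ∎

When $J$ is finite, no schedule is forgetful, so no schedule guarantees strong convergence. We now show that weak convergence needs no bound on the delays. We assume that each mapping has at most one evaluation in progress:

- **(S3)** If $\ell_i(n)=m\ge1$, there is an integer $c\in(m,n]$ such that $\ell_i(k)=\ell_i(m)$ for $m\le k<c$ and $\ell_i(k)=m$ for $c\le k\le n$.

Every block schedule satisfies (S3), with $c=m+1$.

**Theorem 3.9.** *Let $J=\{1,\dots,M\}$, and let the schedule satisfy (S3). Let $T_0,T_1,\dots,T_M:H\to H$ be averaged, and suppose that $G=T_0\circ\sum_{i\in J}w_iT_i$ has a fixed point. If*

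$$x_n=T_0\Big(\sum_{i\in J}w_iT_ix_{\ell_i(n)}\Big)\tag{3.13}$$

*for all large $n$, then $\{x_n\}$ converges weakly to a fixed point of $G$.*

*Proof.* Fix $z\in F(G)$ and put $d_i=T_iz-z$ for $i\in J$. Replace $T_i$ by $T_i-d_i$, and $T_0$ by $T_0(\,\cdot+\sum_iw_id_i)$. This preserves averagedness, $G$, and (3.13). So we may assume that all the mappings fix $z$.

Choose $n_0$ such that, for $n\ge n_0$, all $\ell_i(n)$ are positive and (3.13) holds. Write $r_n=\|x_n-z\|$, $t_{i,n}=T_ix_{\ell_i(n)}$, and $v_n=\sum_iw_it_{i,n}$. By (2.2) and (2.3), there is $\kappa>0$ such that

$$r_n^2\le\sum_iw_ir_{\ell_i(n)}^2-E_n,\quad n\ge n_0,\tag{3.14}$$

where

$$E_n=\kappa\|v_n-x_n\|^2+\sum_iw_i\big(\|t_{i,n}-v_n\|^2+\kappa\|t_{i,n}-x_{\ell_i(n)}\|^2\big).$$

In particular, $\{r_n\}$ is bounded. Let $r=\limsup_nr_n$.

*Step 1. A chain of approximate fixed points.* For $n\ge n_0$, choose as the *parent* of $n$ one of the numbers $m=\ell_i(n)$ for which $r_m$ is largest. Then $r_m\ge r_n$. This defines a forest with finitely many roots, and by (S2) each vertex has finitely many children.

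Call a vertex *good* if its descendants include a sequence $n_k\to\infty$ with $r_{n_k}\to r$. Some root is good, each good vertex has a good child, and $r_m\ge r$ at each good vertex $m$. Hence there are $n_0\le\sigma_1<\sigma_2<\cdots$ such that $\sigma_k$ is the parent of $\sigma_{k+1}$ and $r_{\sigma_k}\to r$.

By (3.14), $E_{\sigma_k}\to0$. So the distances from $v_{\sigma_k}$, $t_{i,\sigma_k}$, and $x_{\ell_i(\sigma_k)}$ to $x_{\sigma_k}$ all tend to $0$. Using nonexpansiveness, we get

$$\begin{gathered}t_{i,\sigma_k}-x_{\sigma_k}\to0\quad(i\in J),\qquad x_{\sigma_{k+1}}-x_{\sigma_k}\to0,\\ T_ix_{\sigma_k}-x_{\sigma_k}\to0\quad(0\le i\le M).\end{gathered}\tag{3.15}$$

*Step 2. The whole sequence stays near the chain.* For $n\ge\sigma_1$, let $\hat n$ be the largest $\sigma_k\le n$, and put $e_n=\|x_n-x_{\hat n}\|$. Below, $o(1)$ refers to $n\to\infty$.

Fix $i\in J$ and let $m=\ell_i(n)$, which tends to infinity with $n$. By (S3), $[m,n]$ splits into two intervals on each of which $t_{i,\cdot}$ is constant. By (3.15), the points $x_{\sigma_k}$ with $\sigma_k$ in one of these intervals form a set of diameter $o(1)$. Passing along the chain from $\hat m$ to $\hat n$ involves at most two such sets and two single steps $\sigma_k\to\sigma_{k+1}$. Thus $\|x_{\hat m}-x_{\hat n}\|=o(1)$, and

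$$\|t_{i,n}-x_{\hat n}\|\le\|x_m-x_{\hat n}\|+\|T_ix_{\hat n}-x_{\hat n}\|\le e_{\ell_i(n)}+o(1).\tag{3.16}$$

One index satisfies a better estimate. Let $\hat n=\sigma_k$, and choose $j$ with $\ell_j(\sigma_{k+1})=\sigma_k$. By (S3), $t_{j,n}$ equals either $t_{j,\sigma_k}$ or $T_jx_{\sigma_k}$. In both cases (3.15) gives $\|t_{j,n}-x_{\hat n}\|=o(1)$. Consequently,

$$e_n\le\|v_n-x_{\hat n}\|+\|T_0x_{\hat n}-x_{\hat n}\|\le\Big(1-\min_iw_i\Big)\max_ie_{\ell_i(n)}+o(1).$$

The sequence $\{e_n\}$ is bounded, so taking upper limits gives $e_n\to0$.

It follows that $r_n\to r$ and, by (3.15), that $x_n-Gx_n\to0$. Since $z\in F(G)$ was arbitrary, Lemma 2.1 yields the assertion. ∎

For symmetric sets the convergence is strong. The proof adapts the argument of Bruck [26] for even convex functions.

**Theorem 3.10.** *Let $J$ be finite, and let $T_i=P_{C_i}$, where each $C_i=-C_i$ is a nonempty closed convex subset of $H$. Then (1.5) converges strongly to a point of $\bigcap_iC_i$ for every $u\in H$ and every block schedule.*

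*Proof.* All the mappings fix $0$. The preceding proof, with $T_0=I$ and $z=0$, shows that $\|x_n\|$ converges. Together with (3.16), it also gives $t_{i,n}-x_n\to0$.

Choose $n_0$ so that $t_{i,n}\in C_i$ for all $i$ and all $n\ge n_0$. Put $V_n=\sum_iw_i\|t_{i,n}-x_n\|^2$ and $w=\min_iw_i$. For $n\ge n_0$, (2.2) and the definition of the projection give

$$V_{n+1}\le\sum_iw_i\|t_{i,n+1}-x_n\|^2\le V_n.$$

Fix $N\ge m\ge n_0$ and let $\phi(x)=\|x+x_N\|^2+\|x\|^2/w$. For any $x$, with $d=d(x,C_i)$,

$$\begin{aligned}\|T_ix+x_N\|^2-\|x+x_N\|^2&=-d^2+2\langle x-T_ix,-x_N-T_ix\rangle\\ &\le-d^2+2d\cdot d(-x_N,C_i)\\ &\le d(x_N,C_i)^2\le V_N/w.\end{aligned}$$

Since $\|T_ix\|\le\|x\|$, we get $\phi(T_ix)\le\phi(x)+V_N/w$. On the other hand, (2.2) gives

$$\phi(x_n)=\sum_iw_i\phi(t_{i,n})-(1+1/w)V_n.$$

As $V_n\ge V_N$ for $m\le n\le N$, the quantity $\max_i\phi(t_{i,n})$ is nonincreasing on this range. Hence $\phi(x_N)\le\phi(t_{j,m})$ for some $j$. By the parallelogram law, this says that

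$$\|t_{j,m}-x_N\|^2\le(2+1/w)\big(\|t_{j,m}\|^2-\|x_N\|^2\big).$$

The right side tends to $0$ as $m\to\infty$, uniformly in $j$ and $N\ge m$. Thus $\{x_n\}$ is a Cauchy sequence. Its limit is also the limit of $t_{i,n}\in C_i$ for each $i$. ∎

**Remark 3.11.** Condition (S3) cannot be omitted from Theorem 3.9: take $M=1$, $T_0=T_1=I$, $\ell_1(n)=\max\{n-2,0\}$, and $x_1\ne x_2$. Averagedness cannot be omitted either, as $T_1=-I$ with $\ell_1(n)=n-1$ shows. Theorem 3.1 needs neither assumption. However, it gives no rate of convergence, and it does not cover the regime $\beta_n/\gamma_n\to\infty$, which corresponds to (1.1) for a general nonexpansive $S$.
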